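\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\+}[1]{\vec{#1}}
\newcommand{\lt}{\left}
\newcommand{\rt}{\right}
\newcommand\norm[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\x}{\vec{x}}
\newcommand{\y}{\vec{y}}
\newcommand{\z}{\vec{z}}
\newcommand{\e}{\vec{e}}
\newcommand{\w}{\vec{w}}
\newcommand{\0}{\vec{0}}
\newcommand{\dx}{\vec{\Delta x}}
\newcommand{\dy}{\vec{\Delta y}}
\newcommand{\dz}{\vec{\Delta z}}
\newcommand{\du}{\vec{\Delta u}}
\newcommand{\dv}{\vec{\Delta v}}
\newcommand{\hw}{\hat{\vec{w}}}
\newcommand{\hr}{\hat{\vec{r}}}
\newcommand{\hd}{\hat{\vec{d}}}
\newcommand{\hxi}{\hat{\vec{\xi}}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\tmin}{t_{\min}}
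\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Asymptotic Cost of Inexact Directions in Potential Reduction on
  Nondegenerate Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The feasible inexact potential reduction method of Schork and Gondzio is
analysed for potential parameter $\nu\ge\sqrt n$, residual tolerance
$\kappa\le1/2$ and step sizes in $(0,1]$. On every nondegenerate linear program
with $m$ equations and $n\ge8$ variables, the best step size rule against the
worst admissible residuals needs
\[
  \frac n\nu+\kappa^2\nu\,\frac{\min(m,n-m)}{n}+\frac{(\kappa\nu-n)_+^2}{\nu}
\]
iterations per unit of $\ln(1/\eps)$ as the target gap $\eps$ tends to zero, up
to absolute multiplicative and additive constants. For exact line search the
corresponding number is $n/\nu+\kappa^2\nu$, provided that $\min(m,n-m)\ge2$.
With exact directions it is $1/\ln(1+\nu/n)$. Thus, for suitable parameters, a
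fixed relative error costs a factor of order $n$ on every such problem, however
the step sizes are chosen.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An interior point method that uses an iterative linear solver needs a test for
accepting a direction. Schork and Gondzio \cite{schork2016} proposed to compare
the residual with the smaller of the scaled primal and dual steps. They proved
that, under this test with a fixed tolerance $\kappa<1$, the potential reduction
method \cite{kojima1991} with parameter $\nu\ge\sqrt n$ keeps its bound of
$O(\nu L)$ iterations. Here $L$ measures the accuracy and the initial potential.

Equal upper bounds do not say whether the exact and the inexact method are
equally fast on a given problem. This paper determines the asymptotic speed of
the inexact method on every nondegenerate problem with at least eight variables,
for $\kappa\le1/2$, step sizes at most one and worst-case residuals. Up to
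constants the answer depends on the problem only through its dimensions. For
$\kappa=1/2$ and $\nu=3n$, for example, exact directions halve the duality gap
in $O(1)$ iterations near the solution, whereas accepted inexact directions can
force every step size rule to use $\Omega(n)$. The bound of \cite{schork2016} is
then attained on all of these problems. The lower bounds are matched by an
explicit damped step. For some parameters and dimensions this step beats exact
line search by a factor of order $n$.

We consider the pair
\begin{alignat}{2}
  \label{eq:primal}
  &\text{minimize }\+c^T\x &\quad& \text{subject to }A\x=\+b,\;\x\ge\0, \\
  \label{eq:dual}
  &\text{maximize }\+b^T\y && \text{subject to }A^T\y+\z=\+c,\;\z\ge\0,
\end{alignat}
with $A\in\mathbb R^{m\times n}$ and $1\le m<n$. It is called
\emph{nondegenerate} if there are an optimal solution $(\x^*,\y^*,\z^*)$ and a
partition $B\cup N$ of the indices such that $A_B$ is square and nonsingular,
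$\x^*_B>\0$ and $\z^*_N>\0$. The set $\mathcal F^o$ of feasible points with
$(\x,\z)>\0$ is then nonempty. Progress on $\mathcal F^o$ is measured by the gap
$g:=\x^T\z$ and by the potential \cite{tanabe1988,todd1990}
\[
  \phi(\x,\z):=(n+\nu)\ln(\x^T\z)-\sum_{i=1}^n\ln(x_iz_i)-n\ln n\;\ge\;\nu\ln g.
\]

Throughout the paper $n\ge8$, $\nu\ge\sqrt n$ and $0\le\kappa\le1/2$, and
\[
  s:=\min(m,n-m),\qquad M:=n+\nu,\qquad \lambda:=\nu^2/M.
\]
Note that $\lambda\ge2/3$ and $\nu/\lambda=1+n/\nu$. We write $\norm\cdot$ for
the Euclidean norm, $a_+:=\max(a,0)$, $\e$ for the vector of ones, and $\e_J$
and $\e_j$ for the indicator vectors of a set $J$ and of an index $j$.

\section{Rates of the Inexact Potential Reduction Method}
\label{sec:algorithm}

At a point of $\mathcal F^o$ let $\mu:=g/M$, $X:=\diag(\x)$, $Z:=\diag(\z)$ and
\[
  D:=X^{1/2}Z^{-1/2},\quad W:=(XZ)^{1/2},\quad \w:=W\e,\quad
  \+r:=-\w+\mu W^{-1}\e .
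\]
A residual $\+\xi$ determines the direction $\dx=D\du$, $\dy$, $\dz=D^{-1}\dv$
through
\begin{equation}
  \label{eq:newton}
  AD\du=\0,\qquad DA^T\dy+\dv=\0,\qquad \du+\dv=\+r+\+\xi=:\+d.
\end{equation}
The residual is called \emph{admissible} if it passes the test of
\cite{schork2016},
\begin{equation}
  \label{eq:cond}
  \norm{\+\xi}\le\kappa\min(\norm\du,\norm\dv).
\end{equation}
Since $\du^T\dv=0$, this implies $\norm{\+\xi}\le\kappa\norm{\+d}/\sqrt2$ and
hence
\begin{equation}
  \label{eq:dr}
  \tfrac12\norm{\+r}^2\le\norm{\+d}^2\le3\norm{\+r}^2,\qquad
  \+r^T\+d\ge0.6\norm{\+d}^2.
\end{equation}
The feasible method in \cite{schork2016} also requires
$-\+r^T\+\xi\le\kappa\norm{\+r}^2$, but this follows from \eqref{eq:cond}.
Indeed, if $\+r^T\+\xi<0$, then
$2\norm{\+\xi}^2\le\kappa^2(\norm{\+r}^2+\norm{\+\xi}^2)$ and so
$\norm{\+\xi}\le\kappa\norm{\+r}$.

The method is stated with the choice of step size left open.

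\begin{algorithm}
  \label{alg:main}
  Given $(\x^0,\y^0,\z^0)\in\mathcal F^o$. For $k=0,1,\dots$:
  \begin{enumerate}
    \item Obtain a direction from \eqref{eq:newton} with an admissible residual.
    \item Choose $\alpha_k\in(0,1]$ and move to
      $(\x^k,\y^k,\z^k)+\alpha_k(\dx,\dy,\dz)$, which must lie in
      $\mathcal F^o$.
  \end{enumerate}
\end{algorithm}

A \emph{step size rule} is any way of making the choice in step 2. It may use
the problem data, the current direction and all earlier iterations, and it need
not decrease $\phi$. For a run of the algorithm let $g_k$ and $\phi_k$ be the
gap and the potential at iterate $k$. Let $K(\eps)$ be the first $k$ with
$g_k\le\eps$, or $\infty$ if there is none. The \emph{rate} of the run is
\[
  R:=\limsup_{\eps\to0}\frac{K(\eps)}{\ln(1/\eps)},
\]
so that a large rate means a slow run. The first theorem, proved in
Section~\ref{sec:proof1}, limits what any rule can achieve.

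\begin{theorem}
  \label{thm:lower}
  For every nondegenerate problem, every starting point in $\mathcal F^o$ and
  every step size rule there are admissible residuals for which
  \[
    R\ge\max\lt\{\frac n\nu,\;\frac{\kappa^2\nu s}{96\,n},\;
    \frac{(\kappa\nu-n)_+^2}{768\,\nu}\rt\}.
  \]
\end{theorem}

Section~\ref{sec:proof2} shows that all three terms are of the right order. With
$\wmin:=\min_iw_i$, define the \emph{damped rule} by
\begin{equation}
  \label{eq:damped}
  \alpha:=\frac1{10\Lambda},\qquad
  \Lambda:=\max\lt\{1,\;\frac{\mu}{\wmin^2},\;\norm{X^{-1}\dx}_\infty,\;
  \norm{Z^{-1}\dz}_\infty\rt\}.
\end{equation}

\begin{theorem}
  \label{thm:damped}
  On a nondegenerate problem the damped rule decreases $\phi$ by at least $1/60$
  in every iteration, and every run satisfies
  \[
    R\le C\lt(1+\frac n\nu+\frac{\kappa^2\nu s}{n}
    +\frac{(\kappa\nu-n)_+^2}{\nu}\rt)
  \]
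  with an absolute constant $C$.
\end{theorem}

In particular the damped rule keeps the global $O(\nu L)$ bound. The
\emph{line search rule} minimizes $\phi$ over all step sizes allowed in step 2.
A minimizer exists unless some $\alpha\le1$ leads to the optimal solution, in
which case we stop there and put $R:=0$. This rule is analysed in
Section~\ref{sec:proof3}.

\begin{theorem}
  \label{thm:search}
  Let the line search rule be used on a nondegenerate problem.
  \begin{enumerate}
    \item[(a)] Every run with exact directions has $R=1/\ln(1+\nu/n)$.
    \item[(b)] Every run has $R\le C(1+n/\nu+\kappa^2\nu)$ with an absolute
      constant $C$.
    \item[(c)] If $s\ge2$, then there are a starting point and admissible
      residuals for which $R\ge\max\{n/\nu,\;\kappa^2\nu/256-1\}$.
  \end{enumerate}
\end{theorem}

All three proofs use the variables that vanish at the solution as coordinates.
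Let $\pi_i:=x_i^*z_i$ for $i\in B$ and $\pi_i:=z_i^*x_i$ for $i\in N$. At a
feasible point $(\x-\x^*)^T(\z-\z^*)=0$, so that $g=\e^T\+\pi$. Moreover
$\x_B-\x_B^*=-A_B^{-1}A_N\x_N$ and $\z_N-\z_N^*=A_N^TA_B^{-T}\z_B$. Hence there
is a fixed matrix $G$ with
\[
  x_i=x_i^*(1+(G\+\pi)_i)\quad(i\in B),\qquad
  z_i=z_i^*(1+(G\+\pi)_i)\quad(i\in N).
\]
Every small $\+\pi>\0$ corresponds to a point of $\mathcal F^o$, and
$x_iz_i=\pi_i(1+(G\+\pi)_i)$. Let $\+{\Delta\pi}$ be the change of $\+\pi$ under
a full step and put
\[
  \+t:=\+\pi/\mu,\qquad \+h:=\+{\Delta\pi}/\mu,\qquad \tmin:=\min_it_i.
\]
Then $\e^T\+t=M$. Marking quantities after a step of size $\alpha$ by a
superscript $+$, we have exactly
\begin{equation}
  \label{eq:update}
  \gamma:=g^+/g=1+\alpha\,\e^T\+h/M,\qquad \+t^+=(\+t+\alpha\+h)/\gamma.
\end{equation}
The potential splits as
\begin{equation}
  \label{eq:split}
  \phi=\hat\phi+\tilde\phi,\qquad \hat\phi:=\nu\ln g-\sum_i\ln t_i,
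\end{equation}
where $\tilde\phi=\text{const}-\sum_i\ln(1+(G\+\pi)_i)$ has a bounded gradient
near $\+\pi=\0$. Finally define
\[
  \hat w_i:=\sqrt{t_i},\qquad \hat r_i:=\frac{1-t_i}{\sqrt{t_i}},\qquad
  \hat d_i:=\frac{h_i}{\sqrt{t_i}},\qquad \hxi:=\hd-\hr.
\]
Because $\sum_i1/t_i\ge n^2/M$,
\begin{equation}
  \label{eq:rhat}
  \norm\hr^2=\sum_i1/t_i+\nu-n\ge\lambda.
\end{equation}

Below, a term $O(g)$ is bounded by a constant times $g$ for all sufficiently
small $g$. The constant may depend on the problem and the parameters, but not on
the iterate. The next lemma therefore holds however far the iterate is from the
central path, which is what allows arbitrary step sizes to be treated.

\begin{lemma}
  \label{lem:local}
  On a nondegenerate problem, uniformly in $\+\xi$,
  \begin{subequations}
  \begin{align}
    \label{eq:loc1}
    \+h&=\e-\+t+W\+\xi/\mu+O(g)(1+\norm{\+h}),\\
    \label{eq:loc2}
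    \min(\norm\du,\norm\dv)&\ge(1-O(g))\sqrt\mu\,\min(\norm{\hd_B},\norm{\hd_N}).
  \end{align}
  If $\+\xi$ is admissible and $g$ is small, then $\norm\hd\le2\norm\hr$ and
  \begin{equation}
    \label{eq:loc3}
    \norm\hxi\le\kappa\min(\norm{\hd_B},\norm{\hd_N})+O(g)\norm\hr .
  \end{equation}
  \end{subequations}
\end{lemma}
\begin{proof}
  The last equation in \eqref{eq:newton} says that
  $Z\dx+X\dz=\mu\e-X\z+W\+\xi$. Component $i$ of its left-hand side is
  $\mu h_i(1+(G\+\pi)_i)+\mu\pi_i(G\+h)_i$. Dividing by $\mu$ gives
  \eqref{eq:loc1}.

  We have $w_i=(1+O(g))\sqrt{\mu t_i}$. For $i\in B$,
  \begin{equation}
    \label{eq:ratios}
    \frac{\Delta v_i}{w_i}=\frac{\Delta z_i}{z_i}=\frac{h_i}{t_i},\qquad
    \frac{\Delta u_i}{w_i}=\frac{\Delta x_i}{x_i}
    =\frac{\mu(G\+h)_i}{1+(G\+\pi)_i}=O(g)\norm{\+h}.
  \end{equation}
  For $i\in N$ the primal and dual roles are exchanged. Thus
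  $\Delta v_i=(1+O(g))\sqrt\mu\,\hat d_i$ on $B$ and
  $\Delta u_i=(1+O(g))\sqrt\mu\,\hat d_i$ on $N$, which proves \eqref{eq:loc2}.
  As $\norm{\+h}\le\sqrt M\norm\hd$, the other components of $\du$ and $\dv$ are
  $O(g)\sqrt\mu\norm\hd$. In particular $\+d/\sqrt\mu=\hd+O(g)\norm\hd$.

  By \eqref{eq:rhat} both $\sqrt{t_i}$ and $1/\sqrt{t_i}$ are at most a constant
  times $\norm\hr$, so $\+r/\sqrt\mu=\hr+O(g)\norm\hr$. Inserting these
  relations into \eqref{eq:dr} and \eqref{eq:cond} gives the last two claims.
\end{proof}

In the rest of the paper $J$ is one of the sets $B$, $N$ with $|J|=s$, and $J'$
is the other one.

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:proof1}

An exact direction gives $g^+=(1-\alpha\nu/M)g\ge(n/M)g$. Hence every run with
exact directions has
\begin{equation}
  \label{eq:exact}
  R\ge1/\ln(1+\nu/n)\ge n/\nu.
\end{equation}
For the other two terms let $\kappa>0$. We may assume that $\inf_kg_k=0$ for
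every choice of admissible residuals, since otherwise some run has $R=\infty$.

Let $\+p$ be a vector with $0<\e^T\+p<M$ and put $\theta:=M/\e^T\+p>1$. We say
that the residual
\[
  \+\xi:=\mu W^{-1}(\+p-\e)
\]
\emph{aims at} $\+p$. By \eqref{eq:loc1} it gives $\+h=\+p-\+t+O(g)$, so that
\begin{equation}
  \label{eq:aimnorms}
  \frac{\norm{\+\xi}^2}\mu=(1+O(g))\sum_i\frac{(p_i-1)^2}{t_i},\qquad
  \hat d_i^2=\frac{(p_i-t_i+O(g))^2}{t_i}.
\end{equation}
Admissibility will be checked from \eqref{eq:aimnorms} and \eqref{eq:loc2}. For
small $g$ the number $\beta:=1-(1-\alpha)/\gamma$ lies in $(0,1]$, and
\eqref{eq:update} becomes
\begin{equation}
  \label{eq:aim}
  \+t^+=(1-\beta)\+t+\beta(\theta\+p+O(g)),\qquad
  g/g^+=1+\beta(\theta-1+O(g)).
\end{equation}
These estimates are uniform on compact sets of such $\+p$. For small $g$ the gap
therefore decreases, and $\+t$ cannot leave a convex set that has $\theta\+p$ in
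its interior.

\begin{lemma}
  \label{lem:average}
  Suppose that $g_k\to0$ and that from some iteration on the residuals aim at
  vectors from a finite set, on which $\theta$ and a linear function $l$ are
  constant. Then $l(\+t^k)\to\theta\,l(\+p)$ for $\+p$ in this set.
\end{lemma}
\begin{proof}
  The second equation in \eqref{eq:aim} and $g_k\to0$ imply
  $\sum_k\beta_k=\infty$. By the first equation,
  $\delta_k:=l(\+t^k)-\theta\,l(\+p)$ satisfies
  $\delta_{k+1}=(1-\beta_k)\delta_k+\beta_kO(g_k)$. Hence $\delta_k\to0$.
\end{proof}

The residuals are chosen in two phases. The first phase moves part of the gap
into the block $J$, which enlarges the right-hand side of \eqref{eq:cond}. For
$0\le\ell<\nu$ let
\begin{gather*}
  \+p(\ell):=\e+\frac\ell s\e_J,\qquad \theta(\ell):=\frac M{n+\ell},\qquad
  \+t(\ell):=\theta(\ell)\+p(\ell),\\
  H(\ell):=\kappa^2(\theta(\ell)-1)^2\min(s+\ell,\,n-s-2)-\ell .
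\end{gather*}
The function $H$ measures the tolerance that is left unused at $\+t(\ell)$.

\begin{lemma}
  \label{lem:reach}
  Let $0\le\ell^*<\nu$ and $H>0$ on $[0,\ell^*]$. Then admissible residuals can
  bring $(\+t,g)$ arbitrarily close to $(\+t(\ell^*),0)$ in finitely many
  iterations.
\end{lemma}
\begin{proof}
  For $\+p=\+p(\ell)$, $\+t=\+t(\ell)$ and $\theta=\theta(\ell)$,
  \[
    \sum_i\frac{(p_i-1)^2}{t_i}=\frac{\ell^2}{\theta(s+\ell)}\le\frac\ell\theta.
  \]
  The sums of $(p_i-t_i)^2/t_i$ over $J$ and over $J'$ are
  $(\theta-1)^2(s+\ell)/\theta$ and $(\theta-1)^2(n-s)/\theta$. Since
  $H(\ell)>0$, condition \eqref{eq:cond} holds strictly in the limit $g\to0$. By
  continuity and compactness there are $\eta>0$ and $\bar g>0$ with the
  following property for all $\ell\in[0,\ell^*]$. If
  $\norm{\+t-\+t(\ell)}\le\eta$ and $g\le\bar g$, then aiming at $\+p(\ell)$ is
  admissible and, by \eqref{eq:aim}, preserves both inequalities. If this is
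  continued, then $(\+t,g)\to(\+t(\ell),0)$ by Lemma~\ref{lem:average}.

  Choose a finite grid from $0$ to $\ell^*$ whose consecutive points $\+t(\ell)$
  are at distance at most $\eta/2$. Begin with exact directions, which aim at
  $\+p(0)$, are always admissible and give $(\+t,g)\to(\+t(0),0)$. Pass from one
  grid value $\ell$ to the next as soon as $\norm{\+t-\+t(\ell)}\le\eta/2$ and
  $g\le\bar g$. Every stage is finite, and the last one can be continued until
  the required distance is reached.
\end{proof}

The second phase spends the unused tolerance on two components. The larger one
is always pushed toward zero while the smaller one recovers. Their sum tends to
a small positive constant, and this keeps every step short.

\begin{lemma}
  \label{lem:block}
  Under the assumptions of Lemma~\ref{lem:reach} there are admissible residuals
  for which $R\ge nH(\ell^*)/(48\nu)$.
\end{lemma}
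\begin{proof}
  Write $\ell:=\ell^*$ and $H:=H(\ell^*)$. If $H<32$, the claim follows from
  \eqref{eq:exact}. Otherwise let $a:=16/H\le1/2$ and number the indices such
  that $1,2\in J'$. In each iteration of the second phase choose $j\in\{1,2\}$
  with $t_j=\max(t_1,t_2)$ and aim at
  \begin{equation}
    \label{eq:pj}
    \+p^j:=\+p(\ell)-(2-a)\e_j.
  \end{equation}
  Then $p^j_j=a-1$ and $p^j_1+p^j_2=a$, and both vectors have
  $\theta=M/(n+\ell-2+a)>\theta(\ell)$.

  Fix $\theta_-\in(1,\theta(\ell))$ so close to $\theta(\ell)$ that
  \begin{equation}
    \label{eq:margin}
    \ell+H/2<\kappa^2(\theta_--1)^2\min(s+\ell,\,n-s-2),
  \end{equation}
  and consider the convex set
  \[
    \Omega:=\{\+t\in\mathbb R^n:\ t_1+t_2\ge\theta_-a,\ \
    t_i\ge\theta_-p_i(\ell)\text{ for }i>2\}.
  \]
  Its interior contains $\+t(\ell)$, $\theta\+p^1$ and $\theta\+p^2$. By
  Lemma~\ref{lem:reach} the second phase can start in $\Omega$ with $g$ as small
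  as we wish, and by \eqref{eq:aim} it stays there. In $\Omega$ we have
  $t_j\ge\theta_-a/2$ and therefore
  \[
    \sum_i\frac{(p^j_i-1)^2}{t_i}\le\frac{\ell+8/a}{\theta_-}
    =\frac{\ell+H/2}{\theta_-}.
  \]
  The function $(t-p)^2/t$ increases for $t\ge p>0$. Hence the sums of
  $(p^j_i-t_i)^2/t_i$ over $J$ and over $J'\setminus\{1,2\}$ are both at least
  \[
    (\theta_--1)^2\min(s+\ell,\,n-s-2)/\theta_- .
  \]
  The $t_i$ in these two sums are at least one. Thus \eqref{eq:margin},
  \eqref{eq:aimnorms} and \eqref{eq:loc2} show that all residuals are admissible
  when $g$ is small.

  Lemma~\ref{lem:average} gives $t_1+t_2\to\theta a$. Whatever step size is
  chosen, $t_j^+$ must be positive, so by \eqref{eq:aim}
  \[
    \beta\,(\theta(1-a)-O(g))<(1-\beta)t_j\le(1-\beta)(t_1+t_2).
  \]
  It follows that $\limsup_k\beta_k\le a$. Since
  $\theta-1\le(\nu+2)/(n-2)\le3\nu/n$,
  \[
    \limsup_k\ln(g_k/g_{k+1})\le a(\theta-1)\le\frac{48\nu}{nH},
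  \]
  which gives the bound on $R$.
\end{proof}

It remains to choose $\ell^*$. Because $n-s\ge4$, we have $n-s-2\ge s/2$ and
$H(0)\ge\kappa^2\nu^2s/(2n^2)$. The choice $\ell^*=0$ therefore gives the second
term in Theorem~\ref{thm:lower}. If $s\ge n/8$, this term is at least
$\kappa^2\nu/768$ and dominates the third.

Now let $s<n/8$ and $\chi:=\kappa\nu/n>1$, and take $\ell^*:=(1-1/\chi)n/4$. For
$0\le\ell\le\ell^*$ we have $s+\ell\le3n/8\le n-s-2$ and, as $\nu>n$,
\[
  \kappa(\theta(\ell)-1)=\chi\,\frac{1-\ell/\nu}{1+\ell/n}
  \ge\chi\lt(1-\frac{2\ell}n\rt)\ge\frac{\chi+1}2.
\]
Hence $H(\ell)\ge s+\ell\chi(\chi-1)/4>0$ and $H(\ell^*)\ge n(\chi-1)^2/16$.
Lemma~\ref{lem:block} gives the third term, and Theorem~\ref{thm:lower} is
proved.

\begin{remark}
  \label{rem:example}
  The slowdown can occur at moderate accuracy. Let $n=2m$, $A=[I\;\;0]$,
  $\+b=\e$ and $\+c=\e$, start at the central point $(\e,\0,\e)$, and suppose
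  that $\kappa\nu\ge12\sqrt n$ and $\nu\le2n$. Here $G=0$, so all terms $O(g)$
  vanish. The second phase with $\ell=0$ can start at once, and
  $32\le\kappa^2\nu^2/(4n)\le H\le n/2$. Positivity alone forces $\alpha<1$. For
  $\sigma_k:=(t_1^k+t_2^k)/\theta$ we have
  \[
    \sigma_k\le a+2\exp\Bigl(-\sum_{i<k}\beta_i\Bigr),\qquad
    \beta_k\le2\sigma_k .
  \]
  Thus $\beta_k\le4a$ once the sum has reached $\ln(2/a)$, and
  $\sum_{k<K}\beta_k\le1+\ln(2/a)+4aK\le\ln n+4aK$. Multiplying by
  $\theta-1\le3\nu/n$ bounds $\ln(n/g_K)$ from above and gives
  \[
    K(\eps)\ge\frac{\kappa^2\nu}{768}\lt(\ln\frac1\eps-5\ln n\rt)
  \]
  for every step size rule. For fixed $\kappa$ and
  $L=\ln(1/\eps)\ge10\ln n$ this is $\Omega(\nu L)$, while $\phi_0=\nu\ln n$
  satisfies the hypothesis of \cite[Theorem~1]{schork2016}.
\end{remark}

\section{Proof of Theorem~\ref{thm:damped}}
\label{sec:proof2}

Two standard estimates are needed; see \cite{mizuno1995} and
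\cite[Lemmas~2 and~3]{schork2016}. First,
\begin{equation}
  \label{eq:rbound}
  \norm{\+r}\ge\sqrt3\,\mu/(2\wmin).
\end{equation}
Second, if $\alpha\norm{X^{-1}\dx}_\infty\le1/2$ and
$\alpha\norm{Z^{-1}\dz}_\infty\le1/2$, then
\begin{equation}
  \label{eq:qbound}
  \phi-\phi^+\ge\alpha\,\+r^T\+d/\mu-\alpha^2\norm{\+d}^2/\wmin^2 .
\end{equation}

\begin{lemma}
  \label{lem:decrease}
  A damped step satisfies $\phi-\phi^+\ge\max(1/60,\;\alpha\lambda/4)$.
\end{lemma}
\begin{proof}
  Let $E:=\norm{\+d}^2/\mu$. By \eqref{eq:qbound}, \eqref{eq:dr} and
  \eqref{eq:damped} the decrease is at least $\alpha E/2$. From
  $\w^T\+r=-\nu\mu$ and $\norm\w^2=M\mu$ we get $\norm{\+r}^2\ge\lambda\mu$, so
  $E\ge\lambda/2\ge1/3$. By \eqref{eq:rbound} and \eqref{eq:dr},
  $\mu/\wmin^2\le3E$. The last two entries in the definition of $\Lambda$ are at
  most $\norm{\+d}/\wmin\le\sqrt3E$. Hence $\Lambda\le3E$ and $\alpha E\ge1/30$.
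\end{proof}

In particular $g_k\to0$. The lemma bounds the sum of the step sizes, and it must
now be shown that the steps are not too short on average. Define
\[
  \omega:=\nu/M,\qquad \tau:=\sum_{i\in J}t_i,\qquad
  \+q:=\hr+\omega\hw,\qquad \+f:=\hd+\omega\hw,
\]
and
\[
  \Theta:=\frac{\kappa^2\nu^2s/n+(\kappa\nu-n)_+^2}{M}.
\]
Then $\hxi=\+f-\+q$. The vector $\+q$ is the orthogonal projection of
$(1/\hat w_i)_i$ onto $\hw^\perp$, and $\norm{\+q}^2=\sum_i1/t_i-n^2/M$. The
following inequality weighs the tolerance gained from a large $\tau$ against the
accompanying loss of centrality. It is the source of the threshold
$\kappa\nu=n$.

\begin{lemma}
  \label{lem:static}
  For every $\+t>\0$ with $\e^T\+t=M$,
  \[
    \kappa^2\omega^2\tau\lt(1+\frac{2\tau}{3M}\rt)-\norm{\+q}^2
    \le-\frac1{\tmin}+4+20\Theta .
  \]
\end{lemma}
\begin{proof}
  Remove one index at which $t_i=\tmin$. Of the remaining $n':=n-1$ indices let
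  $s'\le s$ belong to $J$. Put $\vartheta:=\tau/M\in(0,1)$, $\vartheta_0:=s'/n'$
  and $Q:=(\vartheta-\vartheta_0)^2/(\vartheta(1-\vartheta))$. The
  Cauchy--Schwarz inequality on each block gives
  \[
    \sum_i\frac1{t_i}\ge\frac1\tmin+\frac{s'^2}\tau+\frac{(n'-s')^2}{M-\tau}
    =\frac1\tmin+\frac{n'^2}M(1+Q).
  \]
  Since $n^2-n'^2\le2M$, the left-hand side in the lemma is at most
  \[
    -\frac1\tmin+2+\frac{n'^2}MF,\qquad
    F:=\chi^2\vartheta\lt(1+\tfrac23\vartheta\rt)-Q,\qquad
    \chi:=\frac{\kappa\nu}{n'}.
  \]
  We have $Q\ge0$ and
  $Q\ge(1+\vartheta)(\vartheta-2\vartheta_0)
  \ge\vartheta+\vartheta^2-4\vartheta_0$.
  If $\chi\le1$, then $Q\ge\chi^2Q$ gives $F\le4\chi^2\vartheta_0$. If $\chi>1$,
  then
  \begin{align*}
    F-4\chi^2\vartheta_0&\le\tfrac53(\chi^2-1)\vartheta-\tfrac13\vartheta^2\\
    &\le\tfrac53(\chi-1)^2+\tfrac{10}3(\chi-1)\vartheta-\tfrac13\vartheta^2
    \le10(\chi-1)^2 .
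  \end{align*}
  In both cases
  \[
    n'^2F\le4\kappa^2\nu^2s/n'+10(\kappa\nu-n')_+^2\le20M\Theta+20,
  \]
  and the claim follows because $M\ge10$.
\end{proof}

\begin{lemma}
  \label{lem:lyapunov}
  Let $V:=-2\sum_i\ln t_i+2\kappa^2\omega\tau$. For small $g$ a damped step
  satisfies
  \[
    V^+-V\le-1/44+23(1+\Theta)\alpha .
  \]
\end{lemma}
\begin{proof}
  By \eqref{eq:ratios} and \eqref{eq:damped}, $|\alpha h_i|\le t_i/10$ for all
  $i$. Hence $0.9\le\gamma\le1.1$ and $t_i^+/t_i\ge1/2$. For small $g$ also
  $\bar\alpha:=\alpha/\gamma\le\tmin/8$. If $\Pi$ denotes the orthogonal
  projection onto $\hw^\perp$, then \eqref{eq:update} reads
  \[
    t_i^+-t_i=\bar\alpha\,\hat w_i(\Pi\+f)_i
    =\bar\alpha\,(\hat w_if_i-t_i\,\hw^T\+f/M).
  \]
  Using $-\ln(1+u)\le-u+u^2$ for $u\ge-1/2$ and $\norm\hw^2=M$, we obtain
  \begin{equation}
    \label{eq:dV}
    \frac{V^+-V}{\bar\alpha}\le-2\+q^T\+f+\tfrac14\norm{\+f}^2
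    +2\kappa^2\omega\,\hw_J^T\+f_J+\frac{2\kappa^2\omega\tau\norm{\+f}}{\sqrt M}.
  \end{equation}
  By \eqref{eq:rhat}, $\norm\hr^2$ is at most a constant times $1/\tmin$.
  Squaring \eqref{eq:loc3} with $\hd_J=\+f_J-\omega\hw_J$ therefore gives
  \begin{align*}
    -2\+q^T\+f&=\norm\hxi^2-\norm{\+f}^2-\norm{\+q}^2\\
    &\le-(1-\kappa^2)\norm{\+f}^2-\norm{\+q}^2-2\kappa^2\omega\,\hw_J^T\+f_J
    +\kappa^2\omega^2\tau+O(g)/\tmin .
  \end{align*}
  When this is inserted into \eqref{eq:dV}, the terms with $\hw_J^T\+f_J$
  cancel. The last term in \eqref{eq:dV} is at most
  $\frac32\kappa^2\norm{\+f}^2+\frac23\kappa^2\omega^2\tau^2/M$. The total
  coefficient of $\norm{\+f}^2$ is then $-\frac34+\frac52\kappa^2\le-\frac18$,
  and Lemma~\ref{lem:static} shows for small $g$ that
  \[
    \frac{V^+-V}{\bar\alpha}\le-\frac{\norm{\+f}^2}8-\frac1{2\tmin}+4+20\Theta .
  \]

  To relate the negative terms to $\Lambda$, note that
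  \[
    \frac{|h_i|}{t_i}=\lt|\frac{f_i}{\hat w_i}-\omega\rt|
    \le1+\frac{\norm{\+f}^2}2+\frac1{2\tmin}.
  \]
  The other ratios in \eqref{eq:ratios} are $O(g)\max_i|h_i|/t_i$, and
  $\mu/\wmin^2=(1+O(g))/\tmin$. Hence $\Lambda\le1+\norm{\+f}^2/2+2/\tmin$ and
  \[
    V^+-V\le\bar\alpha\,(-\Lambda/4+17/4+20\Theta).
  \]
  The claim follows from $\bar\alpha\Lambda\ge1/11$ and
  $\bar\alpha\le\alpha/0.9$.
\end{proof}

The function $V$ is bounded below because $t_i\le M$. Summing
Lemma~\ref{lem:lyapunov} and then Lemma~\ref{lem:decrease} over the first $K$
iterations gives
\[
  K\le1012(1+\Theta)\sum_{k<K}\alpha_k+O(1)
  \le4048\,\frac{1+\Theta}\lambda(\phi_0-\phi_K)+O(1),
\]
where $O(1)$ is independent of $K$. For $K=K(\eps)-1$ we have
$\phi_K\ge\nu\ln g_K>\nu\ln\eps$. Therefore $R\le4048(1+\Theta)\nu/\lambda$.
Since $\nu/\lambda=M/\nu$, this is the bound in Theorem~\ref{thm:damped}.

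\section{Proof of Theorem~\ref{thm:search}}
\label{sec:proof3}

Line search decreases $\phi$ at least as much as the damped step. By
Lemma~\ref{lem:decrease} every infinite run has $g_k\to0$ and $R\le60\nu$. In
this section $o(1)$ denotes a term that tends to zero along the run, and a prime
on $\phi$, $\hat\phi$ or $\tilde\phi$ denotes the derivative with respect to
$\alpha$.

For an exact direction \eqref{eq:loc1} gives $\+t+\+h=\e+O(g)$. For small $g$
the full step is therefore allowed, with $\gamma=n/M$ and $\+t^+=(M/n)\e+O(g)$.
The vector $(M/n)\e$ minimizes $-\sum_i\ln t_i$ subject to $\e^T\+t=M$. By
\eqref{eq:split} line search decreases $\phi$ by at least
$\nu\ln(1+\nu/n)-o(1)$. Together with $\phi\ge\nu\ln g$ and \eqref{eq:exact}
this proves part (a).

For the other parts we use the formula
\begin{equation}
  \label{eq:deriv}
  -\gamma\,\hat\phi'(\alpha)=\sum_ih_i\lt(\frac1{t_i^+}-1\rt),
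\end{equation}
which follows from \eqref{eq:update}. Near the solution
$\tilde\phi'(\alpha)=O(\mu\norm{\+h})$. Let $\rho_i:=t_i/t_i^+$ and
$\rho:=\max_i\rho_i\ge1$.

\begin{lemma}
  \label{lem:slope}
  For every $\alpha\in[0,1]$ with $\+t+\alpha\+h>\0$,
  \[
    -(1-\alpha)\gamma\,\hat\phi'(\alpha)\ge\norm{\hr^+}
    \lt(\norm{\hr^+}-\alpha\sqrt\lambda-2\sqrt\rho\,\norm\hxi\rt).
  \]
\end{lemma}
\begin{proof}
  From $t_i+h_i=1+\hat w_i\hat\xi_i$ and \eqref{eq:update},
  \[
    (1-\alpha)h_i=(1-t_i^+)+(1-\gamma)t_i^++\hat w_i\hat\xi_i .
  \]
  Inserting this into \eqref{eq:deriv} gives
  \[
    -(1-\alpha)\gamma\,\hat\phi'(\alpha)=\norm{\hr^+}^2-\nu(1-\gamma)
    +\sum_i\sqrt{\rho_i}\,\hat\xi_i\hat r_i^+ .
  \]
  The sum is at least $-\sqrt\rho\,\norm\hxi\norm{\hr^+}$. Moreover
  \begin{equation}
    \label{eq:gamma}
    \nu(1-\gamma)=\alpha(\lambda-\omega\,\hw^T\hxi),\qquad
    |\omega\,\hw^T\hxi|\le\sqrt\lambda\,\norm\hxi .
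  \end{equation}
  Since $\sqrt\lambda\le\norm{\hr^+}$, it follows that
  $\nu(1-\gamma)\le\norm{\hr^+}(\alpha\sqrt\lambda+\norm\hxi)$.
\end{proof}

The next lemma shows that an iteration which decreases $\phi$ only a little must
shrink $\norm\hr$ by a constant factor.

\begin{lemma}
  \label{lem:contract}
  Let $0<\kappa\le1/32$. In all sufficiently late iterations of a run with line
  search, the decrease $\Delta:=\phi-\phi^+$ satisfies
  \[
    \norm{\hr^+}/\norm\hr\le3/4+96(1/\lambda+\kappa^2)\Delta .
  \]
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:local}, $\norm\hxi\le2\kappa\norm\hr$ in late iterations.
  The minimizing step size satisfies $\phi'(\alpha)\le0$ and
  $(1-\alpha)\phi'(\alpha)=0$.

  We first bound $\rho$. From \eqref{eq:split}, and from \eqref{eq:deriv} with
  $\alpha\+h=\gamma\+t^+-\+t$,
  \begin{gather*}
    -\nu\ln\gamma-\sum_i\ln\rho_i=\Delta+o(1),\\
    \nu(\gamma-1)+\sum_i(\rho_i-1)=\alpha\gamma\,\hat\phi'(\alpha)
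    \le\alpha\gamma\,|\tilde\phi'(\alpha)|=o(1)\gamma .
  \end{gather*}
  The last step uses $\alpha\mu\+h=\+\pi^+-\+\pi\to\0$. With
  $\psi(u):=u-1-\ln u$, the sum of these two relations is
  \[
    \nu\psi(\gamma)+\sum_i\psi(\rho_i)\le\Delta+o(1)(1+\gamma).
  \]
  Since $\psi(u)\ge\max(0,u/2-\ln2)$, the term $o(1)\gamma$ is at most
  $\nu\psi(\gamma)+o(1)$, and so $\rho\le2+2\Delta$ in late iterations.

  Next, $(1-\alpha)\gamma|\hat\phi'(\alpha)|\le\gamma|\tilde\phi'(\alpha)|
  =O(g^+)\norm{\+h}=o(1)\norm\hr$. Lemma~\ref{lem:slope} and
  $\norm{\hr^+}\ge\sqrt\lambda$ give
  \begin{equation}
    \label{eq:ratio}
    \frac{\norm{\hr^+}}{\norm\hr}
    \le\frac{\sqrt\lambda}{\norm\hr}+4\kappa\sqrt{2+2\Delta}+o(1)
    \le\frac{\sqrt\lambda}{\norm\hr}+\frac14+64\kappa^2\Delta,
  \end{equation}
  where $u\le1/8+2u^2$ and $64\kappa^2\le1/16$ were used. This proves the lemma
  if $\norm\hr\ge2\sqrt\lambda$.

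  Otherwise $\norm\hxi\le4\kappa\sqrt\lambda\le\sqrt\lambda/8$. Consider trial
  steps $\alpha\le\alpha_*:=1/(4+16\kappa^2\lambda)$. Because
  $1+\hat w_i\hat\xi_i\ge-t_i\hat\xi_i^2/4$,
  \[
    t_i+\alpha h_i\ge t_i(1-\alpha-\alpha\hat\xi_i^2/4)\ge\tfrac34t_i .
  \]
  Also $\gamma\le1$ by \eqref{eq:gamma}. The trial points thus lie in
  $\mathcal F^o$ and have $\rho\le4/3$. Lemma~\ref{lem:slope} gives
  $-\hat\phi'\ge\lambda/3$ on $[0,\alpha_*]$, and $\tilde\phi'=o(1)$ there.
  Hence $\Delta\ge\alpha_*\lambda/4$, which implies
  \[
    \sqrt\lambda/\norm\hr\le1\le1/2+(8/\lambda+32\kappa^2)\Delta .
  \]
  Inserting this into \eqref{eq:ratio} completes the proof.
\end{proof}

Part (b) follows from (a) if $\kappa=0$ and from $R\le60\nu$ if $\kappa>1/32$.
In the remaining case apply $\ln u\le u-1$ to Lemma~\ref{lem:contract} and sum
over the iterations. Since $\norm\hr\ge\sqrt\lambda$ throughout,
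\[
  K/4\le96(1/\lambda+\kappa^2)(\phi_0-\phi_K)+O(1).
\]
As in Section~\ref{sec:proof2} this gives $R\le384(1+n/\nu+\kappa^2\nu)$.

If $\kappa^2\lambda<256$, then $\kappa^2\nu/256-1<n/\nu$ and part (c) follows
from \eqref{eq:exact}. Otherwise $\kappa^2\nu/256\ge n/\nu$ and it follows from
the next lemma. The two blocking components are now placed in the smaller block.
Line search drives one of them so close to zero that this component alone makes
the next residual admissible.

\begin{lemma}
  \label{lem:searchlower}
  If $s\ge2$ and $\kappa^2\lambda\ge256$, then some run with line search has
  $\ln(g_k/g_{k+1})\le256/(\kappa^2\nu)$ for all $k$.
\end{lemma}
\begin{proof}
  Number the indices such that $1,2\in J$. Let $\theta_0:=M/n$,
  $\sigma:=32/(\kappa^2\lambda)\le1/8$ and $a:=\sigma/\theta_0$. In every
  iteration choose $j\in\{1,2\}$ with $t_j=\max(t_1,t_2)$ and aim at
  $\+p^j:=\e-(2-a)\e_j$. Then $\theta=M/(n-2+a)$ lies in
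  $(\theta_0,4\theta_0/3]$. We show that for small $g$ the inequalities
  \begin{equation}
    \label{eq:invariant}
    t_i\ge\theta_0\ \ (i>2),\qquad \sigma\le t_1+t_2\le2\sigma,\qquad
    \min(t_1,t_2)\le2/\lambda
  \end{equation}
  imply admissibility and are preserved. They hold at the point with
  $t_1=2/\lambda$, $t_2=\theta a-t_1$ and $t_i=\theta$ for $i>2$. This point,
  with a sufficiently small gap, is the starting point.

  By \eqref{eq:aimnorms}, $\norm{\+\xi}^2/\mu\le8/\sigma=\kappa^2\lambda/4$ for
  small $g$. The smaller of $t_1,t_2$ is at most $1/4$ and at most $2/\lambda$,
  so
  \[
    \norm{\hd_J}^2\ge\frac{9\lambda}{32}-O(g),\qquad
    \norm{\hd_{J'}}^2\ge\frac n2\,\frac{(\theta_0-1)^2}{\theta_0}-O(g)
    =\frac\lambda2-O(g).
  \]
  The residual is admissible by \eqref{eq:loc2}.

  The first two conditions in \eqref{eq:invariant} describe a convex set with
  $\theta\+p^j$ in its interior, so they hold for $\+t^+$. Since
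  $h_j=a-1-t_j+O(g)\in[-3/2,-3/4]$, positivity forces $\alpha<8\sigma/3\le1/3$.
  The minimizer is therefore stationary, and the sum in \eqref{eq:deriv} is
  $O(g)$. Each of its terms with $i>2$ is at least
  $(\theta_0-1)(1-1/\theta_0)-O(g)=\lambda/n-O(g)$, and the term with $i=3-j$ is
  positive. Hence
  \[
    \frac32\lt(\frac1{t_j^+}-1\rt)\ge\frac{n-2}n\lambda-O(g)
    \ge\frac34\lambda-O(g).
  \]
  This gives $t_j^+\le2/\lambda$ and restores the third condition.

  Finally, $1-\gamma=\alpha(\nu+2-a+O(g))/M$ is positive and at most
  $\min(\alpha,2\alpha\nu/M)$. Thus the gap stays small, $\gamma\ge2/3$ and
  \[
    \ln(1/\gamma)\le\tfrac32(1-\gamma)\le8\sigma\nu/M=256/(\kappa^2\nu).
    \qedhere
  \]
\end{proof}

\section{Discussion}
\label{sec:discussion}

The following table gives the order of the worst-case rate for $\kappa=1/2$ on
any nondegenerate problem with $s\ge2$.
\begin{center}
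\begin{tabular}{lccc}
  & $\nu=\sqrt n$ & $n\le\nu\le2n$ & $\nu=3n$\\
  \hline
  exact directions, line search & $\sqrt n$ & $1$ & $1$\\
  inexact directions, best rule & $\sqrt n$ & $s$ & $n$\\
  inexact directions, line search & $\sqrt n$ & $n$ & $n$
\end{tabular}
\end{center}
For $\nu=\sqrt n$ inexactness costs only a constant factor. It can, however,
destroy the asymptotic benefit of a larger $\nu$. For $\nu=n$ and $s\ge2$, line
search keeps a rate $O(1)$ exactly when $\kappa=O(1/\sqrt n)$, and the best rule
does so exactly when $\kappa=O(1/\sqrt s)$. If $\nu$ may be chosen as well, the
smallest worst-case value of $1+R$ is of order $1+\kappa\sqrt s$. It is attained
by the damped rule with $\nu=n/(1+\kappa\sqrt s)$.

The analysis also identifies a role for the minimum in \eqref{eq:cond}. It is
observed in \cite[Section~5]{schork2016} that for feasible iterates a bound on
$\norm{\+\xi}/\norm{\+r}$ can take its place in the proof of the $O(\nu L)$
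estimate. The two tests do not give the same rates. If every residual with
$\norm{\+\xi}\le\kappa\norm{\+r}$ is accepted, then the proof of
Lemma~\ref{lem:block} applies with $\ell=0$ and with $n-2$ in place of the
minimum, because all components $i>2$ contribute to $\norm{\+r}$. Every rule
then has a run with $R\ge\kappa^2\nu/64$. For fixed $\kappa>0$ and $\nu=n$ the
minimum thus saves a factor of order at least $n/s$. Line search gives up this
saving when $s\ge2$. Once $\kappa\nu$ exceeds $n$ by a fixed factor, the rate is
of order at least $\kappa^2\nu$ for every rule, even if $m=1$.

The closest earlier lower bounds concern exact directions on specially
constructed problems. Bertsimas and Luo \cite{bertsimas1997} showed that several
potential reduction algorithms can need $\Omega(\sqrt nL)$ iterations, even with
line search. Todd and Ye \cite{todd1996} showed that long-step primal-dual
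methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant
factor. The constructions in \cite{deza2008,allamigeon2018} rely on a central
path with many turns. In Theorem~\ref{thm:lower} the shape of the central path
plays no role. The bound holds on every nondegenerate problem and from every
starting point, and Remark~\ref{rem:example} gives $\Omega(nL)$ on a problem
whose central path is straight.

Upper bounds that carry over from exact to inexact directions are known for
path-following methods as well \cite{aljeiroudi2009,gondzio2013}. Their long-step
versions control the complementarity residual in the infinity norm. The
Euclidean test \eqref{eq:cond} lets the residual concentrate on few components,
and very little of this freedom is needed to obtain the second term in
Theorem~\ref{thm:lower}. For $\ell=0$ the unscaled residual $W\+\xi$ given by
\eqref{eq:pj} has one nonzero entry, of magnitude less than $2\mu$.

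The fast local convergence of exact primal-dual steps behind
Theorem~\ref{thm:search}(a) is classical \cite{zhang1992}, as is the use of
$(\x_N,\z_B)$ as coordinates. Local results for inexact interior point methods
\cite{bellavia1998,armand2012} give conditions under which the behaviour of the
exact method is preserved. For systems of equations a fixed relative residual
gives a local linear rate that does not depend on the dimension
\cite{dembo1982}. The dependence on the dimension found here is caused by the
requirement that the iterates stay positive.

The residuals in the lower bounds are chosen adversarially, and it is not
claimed that a particular Krylov method produces them. They remain admissible
for larger tolerances, but the matching upper bounds have been proved only for
$\kappa\le1/2$. Degenerate problems, separate primal and dual step sizes, and
infeasible starting points are not covered.

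\begin{thebibliography}{99}

\bibitem{aljeiroudi2009}
G.~Al-Jeiroudi and J.~Gondzio.
Convergence analysis of the inexact infeasible interior-point method for linear
optimization.
\emph{J. Optim. Theory Appl.}, 141:231--247, 2009.

\bibitem{allamigeon2018}
X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig.
Log-barrier interior point methods are not strongly polynomial.
\emph{SIAM J. Appl. Algebra Geom.}, 2:140--178, 2018.

\bibitem{armand2012}
P.~Armand, J.~Benoist, and J.-P. Dussault.
Local path-following property of inexact interior methods in nonlinear
programming.
\emph{Comput. Optim. Appl.}, 52:209--238, 2012.

\bibitem{bellavia1998}
S.~Bellavia.
Inexact interior-point method.
\emph{J. Optim. Theory Appl.}, 96:109--121, 1998.

\bibitem{bertsimas1997}
D.~Bertsimas and X.~Luo.
On the worst case complexity of potential reduction algorithms for linear
programming.
\emph{Math. Program.}, 77:321--333, 1997.

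\bibitem{dembo1982}
R.~S. Dembo, S.~C. Eisenstat, and T.~Steihaug.
Inexact Newton methods.
\emph{SIAM J. Numer. Anal.}, 19:400--408, 1982.

\bibitem{deza2008}
A.~Deza, E.~Nematollahi, and T.~Terlaky.
How good are interior point methods? Klee--Minty cubes tighten
iteration-complexity bounds.
\emph{Math. Program.}, 113:1--14, 2008.

\bibitem{gondzio2013}
J.~Gondzio.
Convergence analysis of an inexact feasible interior point method for convex
quadratic programming.
\emph{SIAM J. Optim.}, 23:1510--1527, 2013.

\bibitem{kojima1991}
M.~Kojima, S.~Mizuno, and A.~Yoshise.
An $O(\sqrt nL)$ iteration potential reduction algorithm for linear
complementarity problems.
\emph{Math. Program.}, 50:331--342, 1991.

\bibitem{mizuno1995}
S.~Mizuno, M.~Kojima, and M.~J. Todd.
Infeasible-interior-point primal-dual potential-reduction algorithms for linear
programming.
\emph{SIAM J. Optim.}, 5:52--67, 1995.

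\bibitem{schork2016}
L.~Schork and J.~Gondzio.
An inexact potential reduction method for linear programming.
Technical Report ERGO-16-005, University of Edinburgh, 2016. arXiv:1608.00020.

\bibitem{tanabe1988}
K.~Tanabe.
Centered Newton method for mathematical programming.
In \emph{System Modelling and Optimization}, pages 197--206. Springer, 1988.

\bibitem{todd1990}
M.~J. Todd and Y.~Ye.
A centered projective algorithm for linear programming.
\emph{Math. Oper. Res.}, 15:508--529, 1990.

\bibitem{todd1996}
M.~J. Todd and Y.~Ye.
A lower bound on the number of iterations of long-step primal-dual linear
programming algorithms.
\emph{Ann. Oper. Res.}, 62:233--252, 1996.

\bibitem{zhang1992}
Y.~Zhang, R.~A. Tapia, and J.~E. Dennis.
On the superlinear and quadratic convergence of primal-dual interior point
linear programming algorithms.
\emph{SIAM J. Optim.}, 2:304--324, 1992.

\end{thebibliography}
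\end{document}
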